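# Decidability of Stability-Constrained Markov Decision Processes with Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether one can verify that a stability-constrained discounted Markov Decision Process (MDP) is feasible. We work in the setting of linear Model Predictive Control (MPC): linear dynamics, polyhedral constraints and quadratic cost. We prove that it is undecidable whether a given state can be stabilized, and whether it belongs to the maximal control invariant set. Both results hold for one fixed controllable system whose state and input constraints are polytopes with the origin in their interior. Hence, the horizon required by stabilizing MPC has no computable bound. In contrast, we prove that the existence of *some* admissible infinite trajectory is decidable for all polyhedra, bounded or not. This settles the termination problem for linear constraint loops over the reals in every dimension. Under a bounded additive disturbance, this existence question becomes undecidable too.

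## 1 Introduction

Discounted MDPs are the standard model in Reinforcement Learning, but their optimal policies need not be stabilizing [3,4]. Building on [2], Zanon, Gros and Palladino [1] therefore proposed to optimize over stabilizing policies only, and to represent these by MPC.

Their guarantees, like those of MPC theory in general [5], rest on feasibility premises. These raise three questions.

- **Q1.** Is the value function finite at some state, as required by [1, Assumption 2]?
- **Q2.** Is it finite at a given initial state?
- **Q3.** Can a given initial state be stabilized without violating the constraints?

We study them for linear dynamics and polyhedral constraints, where every finite-horizon version is a linear program.

For bounded constraints, Q2 is the membership problem for the maximal control invariant set, whose computation has been studied since [6]. Approximation schemes and decidable special cases are known [7–9]. Undecidability has been proven for nonconvex models, such as piecewise affine systems [10] and linear systems whose input set is a union of affine subspaces [11]. For convex polytopic input sets, reachability is at least as hard as the Positivity Problem for linear recurrences, whose decidability is open [11]. The recent hardness results on static output feedback [12,13] concern a nonconvex but decidable problem. We know of no undecidability result for Q2 or Q3 with linear dynamics and convex polyhedral constraints.

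For unbounded constraints, Q1 leads to the termination problem for linear constraint loops: does a relation defined by linear inequalities admit an infinite chain? Over the reals, this is decidable for deterministic affine updates [14]. For general relations it is a long-standing question in program verification, see [15,16]. The best result known to us covers dimension two [16]. Sums of geometric series were proposed in [17] as certificates of nontermination, and shown to exist in special cases.

We prove that Q1 is decidable, as is real termination in every dimension. The reason is that, if an admissible trajectory exists, then there is one which is an exponential polynomial with real rates and bounded size. We then prove that Q2 and Q3 are undecidable under the textbook assumptions of linear MPC. The main idea is to let the system run a discounted linear program together with a dual program, and to charge their costs to an unstable budget state. Convex constraints then enforce a nonconvex computation.

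Section 2 collects the definitions and tools. Section 3 answers Q1. Section 4 answers Q2 and Q3 and draws the consequences for nominal and robust MPC. Section 5 gives examples and Section 6 concludes.

## 2 Preliminaries

We consider the system and constraints
$$
s_+=As+Ba,\qquad (s,a)\in\mathcal Z, \tag{1}
$$
where $s\in\mathbb R^{n_s}$, $a\in\mathbb R^{n_a}$ and $\mathcal Z$ is a closed convex polyhedron. The data are rational, while trajectories are real. Inequalities, maxima and minima of vectors are componentwise, and $\mathbf 1$ is the vector of ones.

The stage cost $L$ equals a positive-definite quadratic form on $\mathcal Z$ and is infinite elsewhere. For $0<\gamma\le1$, the optimal value function is
$$
V^\gamma_\star(s)=\inf\Big\{\sum_{k\ge0}\gamma^kL(s_k,a_k)\ \Big|\ s_0=s,\ s_{k+1}=As_k+Ba_k\Big\}.
$$

### 2.1 Feasible and Stabilizable States

A trajectory is *admissible* if it satisfies (1) at all times. We use three sets:

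- $\mathcal C$, the *maximal control invariant set*, contains the initial states of infinite admissible trajectories.
- $\mathcal S_{\rm s}$ contains the initial states of admissible trajectories with $s_k\to0$.
- $\mathcal S^\gamma$ is the set on which $V_\star^\gamma$ is finite.

Our negative results for (1) hold under the following assumption, which Section 3 does not need.

**Assumption 1.** The pair $(A,B)$ is controllable, and $\mathcal Z=\mathcal X\times\mathcal U$, where $\mathcal X$ and $\mathcal U$ are bounded polyhedra with the origin in their interior.

We recall some standard consequences.

**Lemma 1.** *Suppose that Assumption 1 holds. Then:*

1. *$\mathcal S^\gamma=\mathcal C$ for $\gamma<1$, and $s\in\mathcal C$ if and only if admissible trajectories of every finite length start at $s$;*
2. *$\mathcal S^1=\mathcal S_{\rm s}$, and $s\in\mathcal S_{\rm s}$ if and only if an admissible trajectory from $s$ reaches the origin in finite time;*
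3. *$\alpha\,\mathcal C\subseteq\mathcal S_{\rm s}$ for $0\le\alpha<1$.*

*Proof.* Item 1 follows from compactness of $\mathcal Z$. By controllability, every state has an $n_s$-step deadbeat trajectory which depends linearly on it, and is therefore admissible near the origin. Since a finite undiscounted cost implies $s_k\to0$, item 2 follows.

For item 3, choose $\epsilon>0$ such that the deadbeat trajectories from $\epsilon\mathcal X$ lie in $(1-\alpha)\mathcal Z$. Take an admissible trajectory, $0<\alpha'\le\alpha$ and $\epsilon'=\min\{\epsilon,\alpha'\}$. Add the deadbeat trajectory of $\epsilon's_k$ to $\alpha'-\epsilon'$ times the given one. This leads admissibly from $\alpha's_k$ to $(\alpha'-\epsilon')s_{k+n_s}$. Finitely many repetitions reach the origin. ∎

By item 2, each $s\in\mathcal S_{\rm s}$ is asymptotically stabilized by MPC with a terminal point constraint and a long enough horizon [5]. Thus, $\mathcal S_{\rm s}$ is exactly the set of initial states at which the stability-constrained MDP is feasible.

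### 2.2 Linear Inequalities over Rational Functions

The field $\mathbb R(\zeta)$ of rational functions can be ordered by the sign immediately to the right of a real number $\lambda$. It can also be ordered by the sign immediately to the left of $\lambda$, where $\lambda=\infty$ is allowed. We call these the orders at $\lambda^+$ and $\lambda^-$. Linear programming over such fields goes back to [18].

The following classical facts hold for a matrix $M$ and a vector $g$ over any ordered field. Here $\varrho$ denotes a row vector.

- **Farkas–Minkowski.** The cone $\{\varrho\ge0\mid\varrho M=0\}$ is finitely generated. The system $M\xi\ge g$ is solvable if and only if $\varrho g\le0$ on this cone. In that case it has a *basic* solution, in which some entries solve a nonsingular square subsystem of $M\xi=g$ and the others vanish.
- **Stiemke.** Either some $\xi$ satisfies $M\xi\ge0$ and $M\xi\ne0$, or $\varrho M=0$ for some $\varrho$ whose entries are all positive.

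We also use Tarski's theorem that the first-order theory of the ordered field $\mathbb R$ is decidable [19].

## 3 Well-Posedness of the Discounted MDP

In this section, we answer Q1. With $z_k=(s_k,a_k)$, admissibility is a special case of
$$
y_k:=Fz_k+Gz_{k+1}-c\ge0,\qquad k\ge0, \tag{2}
$$
where $F,G\in\mathbb R^{n_c\times r}$ and $c\in\mathbb R^{n_c}$ are arbitrary. Given a solution, we define
$$
\lambda:=\max\Big\{1,\ \limsup_{k\to\infty}\|y_k\|^{1/k}\Big\}\in[1,\infty],\qquad M(\zeta):=F+\zeta G.
$$

We will build a simple solution one rate at a time. The next two lemmas supply its fastest term, with a rate equal to $\lambda$ or slightly below it.

**Lemma 2.** *Suppose that $\lambda<\infty$. Let $I$ be the set of rows $i$ with $\sum_k\lambda^{-k}y_{k,i}=\infty$, and let $\mathbf 1_I$ be its indicator vector. There exist $\epsilon>0$ and a vector polynomial $P$ of degree at most $r$ such that $\tilde z_k=\lambda^kP(k)$ satisfies, for all large $k$,*
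$$
F\tilde z_k+G\tilde z_{k+1}\ge
\begin{cases}c&\text{if }\lambda=1,\\ \epsilon\lambda^{k-1}\mathbf 1_I&\text{if }\lambda>1.\end{cases}
$$

*Proof.* The formal series $\hat z=\sum_kz_k\zeta^{-k}$ and $\hat y=\sum_ky_k\zeta^{-k}$ satisfy
$$
\hat y=M\hat z-g,\qquad g(\zeta):=\zeta Gz_0+\frac{\zeta}{\zeta-1}\,c. \tag{3}
$$
The series $\hat y$ converges for $\zeta>\lambda$, while $\hat z$ need not converge. We claim that, for some real $\epsilon>0$, the system
$$
M\xi\ge g+\frac{\epsilon}{\zeta-\lambda}\mathbf 1_I \tag{4}
$$
is solvable over $\mathbb R(\zeta)$ ordered at $\lambda^+$.

Let $\varrho$ be a generator of the cone $\{\varrho\ge0\mid\varrho M=0\}$. After multiplication by the square of a common denominator, it is polynomial. By (3), $-\varrho g=\varrho\hat y$ holds formally, and hence for all real $\zeta>\lambda$. In particular, $-\varrho g\ge0$ at $\lambda^+$. If $\varrho\mathbf 1_I\neq0$, then monotone convergence gives
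$$
\frac{-\varrho(\zeta)g(\zeta)}{\varrho(\zeta)\mathbf 1_I}\ge\min_{i\in I}\hat y_i(\zeta)\to\infty\qquad\text{as }\zeta\downarrow\lambda .
$$
The left side is rational. It therefore has a pole at $\lambda$, and it exceeds $\epsilon/(\zeta-\lambda)$ at $\lambda^+$ for all small $\epsilon>0$. In both cases, $\varrho$ satisfies the Farkas condition for (4). As there are finitely many generators, the claim follows.

Take a basic solution $\xi$ of (4). Minors of $M$ have degree at most $r$, and the right side of (4) has at most a simple pole at $\lambda$. By Cramer's rule, $\xi$ has a pole of order at most $r+1$ there. Hence,
$$
\tilde z_k:=\operatorname{Res}_{\zeta=\lambda}\ \zeta^{k-1}\xi(\zeta)
$$
has the required form. Denoting the slack in (4) by $\eta\ge0$, we obtain
$$
F\tilde z_k+G\tilde z_{k+1}=\operatorname{Res}_{\zeta=\lambda}\zeta^{k-1}g+\epsilon\lambda^{k-1}\mathbf 1_I+\operatorname{Res}_{\zeta=\lambda}\zeta^{k-1}\eta .
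$$
The first residue is $c$ if $\lambda=1$, and zero otherwise. If $\eta_i$ has no pole at $\lambda$, it contributes zero. If it has one, its leading Laurent coefficient is positive. It then contributes $\lambda^k$ times a polynomial in $k$ with positive leading coefficient. ∎

**Lemma 3.** *Suppose that $\lambda=\infty$, or that $1<\lambda<\infty$ and $\lambda^{-k}y_k\to0$. Then there is a row $i$ such that, for every $\mu<\lambda$ sufficiently close to $\lambda$, some $e\in\mathbb R^r$ satisfies $M(\mu)e\ge0$ with strict inequality in row $i$.*

*Proof.* Order $\mathbb R(\zeta)$ at $\lambda^-$. If the first Stiemke alternative holds, we take $e=\xi(\mu)$.

Suppose instead that $\varrho M=0$ with all $\varrho_i>0$. Multiplying by a square and by $\zeta-1$, we may assume that $\varrho$ is polynomial and $\varrho(1)=0$. Let $\sigma$ be the forward shift on sequences. Since $y=M(\sigma)z-c$, we have
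$$
\sum_i\varrho_i(\sigma)\,y_{\cdot,i}=0. \tag{5}
$$
We show that this contradicts the definition of $\lambda$.

If $\lambda=\infty$, each $\varrho_i$ has a positive leading coefficient. For $k\ge1$, put $Y_k=\max\{y_{l,i}\mid l<k+\deg\varrho_i\}$. Since $y\ge0$, equation (5) bounds every $y_{k+\deg\varrho_i,i}$ by a fixed multiple of $Y_k$. Thus $Y_k$ grows at most exponentially, which is a contradiction.

If $\lambda<\infty$, write $\varrho_i(\lambda\zeta)=(1-\zeta)^{d_i}\omega_i(\zeta)$ with $\omega_i(1)>0$. For $\theta\in(0,1)$, define
$$
\bar y_k:=\sum_{l\ge0}\theta^{|k-l|}\lambda^{-l}y_l .
$$
Then $\bar y_k\ge\lambda^{-k}y_k$, $\bar y_k\to0$, and $\theta\bar y_k\le\bar y_{k+1}\le\theta^{-1}\bar y_k$. By the last property, we can fix $\theta$ so close to one that
$$
\psi_i:=\omega_i(\sigma)\bar y_{\cdot,i}\ge\tfrac12\omega_i(1)\,\bar y_{\cdot,i}\ge0\qquad\text{for all }i. \tag{6}
$$
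Extend $\lambda^{-k}y_k$ by zero to $k<0$. By (5), applying $\varrho(\lambda\sigma)$ to this sequence gives a finitely supported one. As convolution commutes with $\sigma$, we get $\sum_i(1-\sigma)^{d_i}\psi_i=O(\theta^k)$. Grouping equal exponents yields
$$
\sum_{j=0}^D(1-\sigma)^j\Psi_j=O(\theta^k), \tag{7}
$$
where the sequences $\Psi_j$ are nonnegative and tend to zero.

For such sequences, (7) implies $\Psi_j=O(\theta^k)$ for all $j$. This is clear for $D=0$. For $D\ge1$, sum (7) from $k$ to infinity. The terms with $j\ge1$ telescope, so $T_k=\sum_{l\ge k}\Psi_{0,l}$ is finite and tends to zero, and
$$
(T+\Psi_1)+\sum_{j=2}^D(1-\sigma)^{j-1}\Psi_j=O(\theta^k).
$$
Induction on $D$, together with $0\le\Psi_0\le T$, proves the assertion.

By (6), it follows that $y_k=O((\theta\lambda)^k)$. This again contradicts the definition of $\lambda>1$. ∎

We can now state the first main result.

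**Theorem 1.** *Let $\Lambda\in(1,\infty]$. Suppose that (2) has a solution, which satisfies $\Lambda^{-k}y_k\to0$ if $\Lambda<\infty$. Then (2) has a solution*
$$
z_k=\sum_{j=1}^{J}\lambda_j^kP_j(k),\qquad J\le n_c,\quad 1\le\lambda_j<\Lambda, \tag{8}
$$
*with real rates $\lambda_j$ and real vector polynomials $P_j$ of degree at most $r$.*

*Proof.* Time shifts preserve the form (8), so it suffices to satisfy (2) for large $k$. We use induction on $n_c$, for all $\Lambda$ simultaneously. For $n_c=0$, take $z=0$. For $n_c\ge1$, the given solution has $\lambda\le\Lambda$, and there are three cases.

*Case 1: $\lambda=1$.* Lemma 2 gives the result.

*Case 2: $1<\lambda<\infty$ and $\lambda^{-k}y_k\not\to0$.* Then $\lambda<\Lambda$ and $I\neq\emptyset$. The rows outside $I$ satisfy the hypothesis with $\lambda$ in place of $\Lambda$. By induction, they have a solution (8) with at most $n_c-1$ rates, all below $\lambda$. Add to it the sequence $\tilde z$ of Lemma 2. For large $k$, the rows outside $I$ remain satisfied. Those in $I$ are satisfied because $\epsilon\lambda^{k-1}$ dominates the other terms.

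*Case 3: Lemma 3 applies.* Delete the row $i$ which it provides. By induction, the other rows have a solution (8) with at most $n_c-1$ rates, all below $\lambda$. Add $\mu^ke$, where $\mu\in(1,\lambda)$ exceeds these rates and is close enough to $\lambda$. The other rows remain satisfied, and row $i$ is satisfied for large $k$. ∎

**Theorem 2.** *For rational $F,G,c$, it is decidable whether (2) has a real solution. For system (1) and rational $\gamma\in(0,1)$, it is decidable whether $\mathcal C\ne\emptyset$ and whether $\mathcal S^\gamma\ne\emptyset$.*

*Proof.* Take as unknowns the rates $1=\lambda_0<\lambda_1<\dots<\lambda_{n_c}$ and the coefficients of vector polynomials $P_0,\dots,P_{n_c}$ of degree at most $r$. For $z_k=\sum_j\lambda_j^kP_j(k)$, we have
$$
y_k=\sum_j\lambda_j^k\big(FP_j(k)+\lambda_jGP_j(k+1)\big)-c .
$$
Each row is a combination of the sequences $k^l\lambda_j^k$, with coefficients which are polynomial in the unknowns. It is eventually nonnegative if and only if all coefficients vanish, or the nonzero one with the lexicographically largest $(j,l)$ is positive.

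By Theorem 1 with $\Lambda=\infty$, solvability of (2) is thus equivalent to an existential sentence over $\mathbb R$. Tarski's theorem decides it, and hence also decides $\mathcal C\neq\emptyset$.

An admissible trajectory has finite discounted cost if and only if $\sum_k\gamma^k\|z_k\|^2<\infty$. In that case Theorem 1 applies with $\Lambda=\gamma^{-1/2}$. Conversely, a solution (8) with this $\Lambda$ has finite cost. To decide $\mathcal S^\gamma\neq\emptyset$, we therefore add the condition $\gamma\lambda_{n_c}^2<1$ to the sentence. ∎

## 4 Undecidability of the Stability Constraint

We now turn to Q2 and Q3, in which the initial state is prescribed. Auxiliary symbols in this section are independent of those in Section 3.

Fix two disjoint recursively enumerable sets $E_+,E_-\subseteq\mathbb N$. We encode them first in a Bellman recursion, then in the value of a discounted linear program, and finally in the constraints of a linear system.

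### 4.1 A Bellman Recursion

We represent $n\in\mathbb N$ by two pulses, of lengths $n_1=1$ and $n_2=n+1$. That is, $u^\star_k\in\{0,1\}^2$ has $u^\star_{k,j}=1$ exactly when $k<n_j$.

The next lemma combines the classical piecewise linear simulation of machines [10] with an offset which makes the recursion monotone. Such offsets were used for value iteration in [20].

**Lemma 4.** *There exist $d\in\mathbb N$, a vector $o\in\{-1,0,1\}^d$, and matrices $P_i\in\mathbb Q^{d\times d}$, $R_i\in\mathbb Q^{d\times2}$, $i=1,\dots,h$, with positive entries and $P_i\mathbf 1+R_i\mathbf 1\le\frac12\mathbf 1$, such that the following holds for every $n$. If*
$$
v^\star_0=0,\qquad v^\star_{k+1}=\max_i\,(P_iv^\star_k+R_iu^\star_k), \tag{9}
$$
*then $\Delta_n:=\sum_{k\ge0}2^{-k}o^\top v^\star_{k+1}$ is positive for $n\in E_+$, negative for $n\in E_-$, and zero otherwise.*

*Proof.* A counter machine has finitely many counters $c_j\in\mathbb N$ and finitely many numbered instructions, of three types:

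- an *increment* raises $c_j$ by one and jumps to $i'$;
- a *test* jumps to $i'$ if $c_j=0$, and otherwise lowers $c_j$ by one and jumps to $i''$;
- a *stop* ends the computation.

These machines compute all partial recursive functions [21]. Hence, there is one with two stops $i_\pm$ which, started at instruction 1 with counters $(n,0,\dots,0)$, reaches $i_\pm$ exactly when $n\in E_\pm$.

Add a loading instruction 0, and let $\xi=(q,c)$, where $q_i$ indicates that instruction $i$ is active. For $U\in\mathbb R^2$, define $\Phi(\xi,U)$ by starting from $(0,c)$ and adding the following contributions, all evaluated at $\xi$.

- An increment $i$ adds $q_i$ to the new $q_{i'}$ and to the new $c_j$.
- A test $i$, with $t_i=\max\{q_i-c_j,0\}$, adds $t_i$ to the new $q_{i'}$. It adds $q_i-t_i$ to the new $q_{i''}$ and subtracts the same amount from the new $c_j$.
- Instruction 0, with $t_0=\max\{q_0-U_2,0\}$, adds $t_0$ to the new $q_1$. It adds $q_0-t_0+U_1$ to the new $q_0$, and $q_0-t_0$ to the new $c_1$.

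For any $\epsilon\in(0,1]$, consider $\xi_0=0$ and $\xi_{k+1}=\Phi(\xi_k,\epsilon^{-k}u^\star_k)$. This sequence activates instruction 0, loads $c_1=n$, and then follows the machine. After a stop, $q=0$ forever.

The map $\Phi$ is positively homogeneous. Separating the terms $t_i$ by the sign of their coefficients gives $\Phi=\Phi^+-\Phi^-$, where each component of $\Phi^\pm$ is a maximum of finitely many rational linear forms. For $v=(v^+,v^-)$, consider
$$
v^\pm_{k+1}=\epsilon\Big(\Phi^\pm(v_k^+-v_k^-,u_k^\star)+\kappa\,(\mathbf 1^\top v_k+\mathbf 1^\top u^\star_k)\mathbf 1\Big),\qquad v_0=0.
$$
Choose an integer $\kappa$ so large that all linear forms on the right have positive coefficients. Then choose a rational $\epsilon$ so small that the coefficients of each form sum to at most $1/2$. After repeating forms where necessary, the recursion has the form (9).

By homogeneity and induction, $v_k^+-v_k^-=\epsilon^k\xi_k$. Let $o^\top v$ be the $q_{i_+}$-entry of $v^+-v^-$ minus its $q_{i_-}$-entry. Then $\Delta_n$ has the claimed sign. ∎

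### 4.2 A Discounted Linear Program

Optimal solutions of linear programs can follow complicated piecewise affine dynamics [22,23]. Indeed, (9) minimizes any positively weighted sum of the $v_k$ under the convex constraints $v_{k+1}\ge P_iv_k+R_iu_k^\star$. However, $\Delta_n$ has weights of both signs. We therefore write it as the difference of two nonnegatively weighted sums, and represent the subtracted sum by a dual program.

The state is $x=(m,v,p)\in[0,1]^2\times[0,1]^d\times[0,d]^d$. A *transition* consists of two states $x,x_+$ and variables $u\in[0,1]^2$, $\mu_1,\dots,\mu_h\in\mathbb R^d_{\ge0}$, such that
$$
m_+\ge4m-3u, \tag{10a}
$$
$$
v_+\ge P_iv+R_iu,\qquad i=1,\dots,h, \tag{10b}
$$
$$
\sum_i\mu_i\le\mathbf 1+\tfrac12p_+,\qquad p\le\sum_iP_i^\top\mu_i. \tag{10c}
$$
Here $m$ generates the pulses, $v$ is the primal state and $p$ is the dual state. The transitions form a polytope.

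With $\beta:=\sum_iR_i^\top\mu_i$, the cost of a transition is the convex piecewise linear function
$$
\varphi:=9d\,\mathbf 1^\top u+(\mathbf 1+o)^\top v_+-\mathbf 1^\top\min\{\beta,\,d\,u\}.
$$
The last term is the usual linearization of a product with a binary variable.

All constraints, including the bounds, hold strictly at the stationary transition $x=x_+=x^\circ$ given by
$$
m^\circ=\tfrac12\mathbf 1,\quad u^\circ=\tfrac34\mathbf 1,\quad v^\circ=\tfrac34\mathbf 1,\quad \mu_i^\circ=\tfrac1{2h}\mathbf 1,\quad p^\circ=\tfrac12\sum_iP_i^\top\mu_i^\circ .
$$

A *path* is an infinite sequence of consecutive transitions, and its cost is $\sum_k2^{-k}\varphi_k$. Let $x(n)$ be the state with $m_j=1-4^{-n_j}$ and $v=p=0$, and put
$$
\rho_n:=9d\sum_k2^{-k}\mathbf 1^\top u_k^\star=9d\,(3-2^{-n}).
$$

**Lemma 5.** *The minimal cost of a path from $x(n)$ is $\rho_n+\Delta_n$. It is attained. It is also the infimum over the paths which eventually repeat the stationary transition forever.*

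*Proof.* We first prove the lower bound. Take any path from $x(n)$ and define
$$
\mathcal E:=\sum_k2^{-k}\|u_k-u_k^\star\|_1,\qquad W:=\sum_k2^{-k}\mathbf 1^\top v^\star_{k+1}.
$$
We bound the three terms of the cost in turn.

*The pulses.* Iterating (10a) gives
$$
\tfrac34\sum_k4^{-k}u_{k,j}\ge m_{0,j}=\tfrac34\sum_k4^{-k}u^\star_{k,j}.
$$
Therefore,
$$
\sum_k2^{-k}(u_{k,j}-u^\star_{k,j})\ge\sum_k2^{-k}\big(1-\tfrac23\,2^{n_j-k}\big)(u_{k,j}-u^\star_{k,j}).
$$
For $k<n_j$, the first bracket on the right is at most $-1/3$ and the second is nonpositive. For $k\ge n_j$, the first is at least $1/3$ and the second is nonnegative. Summing over $j$ gives
$$
9d\sum_k2^{-k}\mathbf 1^\top u_k\ge\rho_n+3d\,\mathcal E. \tag{11}
$$

*The primal term.* Let $e_k$ be the largest entry of $\max\{v_k^\star-v_k,0\}$. Then $e_0=0$, and (9) and (10b) give
$$
e_{k+1}\le\tfrac12\big(e_k+\|u_k-u_k^\star\|_1\big).
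$$
Hence $\sum_k2^{-k}e_{k+1}\le\mathcal E$. As $0\le\mathbf 1+o\le2\cdot\mathbf 1$, we obtain
$$
\sum_k2^{-k}(\mathbf 1+o)^\top v_{k+1}\ge W+\Delta_n-2d\,\mathcal E. \tag{12}
$$

*The dual term.* Since $0\le v_k^\star\le\frac12\mathbf 1$, relations (9) and (10c) give
$$
\big(\mathbf 1+\tfrac12p_{k+1}\big)^\top v^\star_{k+1}\ge\sum_i\mu_{k,i}^\top(P_iv^\star_k+R_iu^\star_k)\ge p_k^\top v_k^\star+\beta_k^\top u_k^\star. \tag{13}
$$
Multiply by $2^{-k}$ and sum. The terms in $p$ telescope and $v_0^\star=0$, so $\sum_k2^{-k}\beta_k^\top u_k^\star\le W$. Because $u^\star_k$ is binary,
$$
\mathbf 1^\top\min\{\beta_k,d\,u_k\}\le\beta_k^\top u_k^\star+d\,\|u_k-u_k^\star\|_1.
$$
Consequently,
$$
\sum_k2^{-k}\mathbf 1^\top\min\{\beta_k,d\,u_k\}\le W+d\,\mathcal E. \tag{14}
$$
Adding (11) and (12) and subtracting (14) shows that the cost is at least $\rho_n+\Delta_n$.

For the upper bound, take $K\ge n+2$. For $k<K$, set
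$$
u_k=u_k^\star,\qquad v_k=v_k^\star,\qquad m_{k,j}=\max\{1-4^{k-n_j},0\}.
$$
Set $x_K=x^\circ$ and use the stationary transition from then on. Constraints (10a) and (10b) hold at every step.

Define the dual variables backwards, for $k=K-1,\dots,0$. For each row $j$, choose an index $i$ which attains the maximum in row $j$ of (9). Set the $j$-th entry of that $\mu_{k,i}$ to $1+\frac12p_{k+1,j}$, and the $j$-th entries of the other multipliers to zero. Put $p_k=\sum_iP_i^\top\mu_{k,i}$ for $k\ge1$, and $p_0=0$.

Then (10c) holds. Moreover, $\mathbf 1^\top p^\circ\le d$, and backward induction gives
$$
\mathbf 1^\top p_k+\mathbf 1^\top\beta_k\le\tfrac12\big(d+\tfrac12\mathbf 1^\top p_{k+1}\big)\le d.
$$
Thus we have a path from $x(n)$. For $k<K$, it satisfies $\mathbf 1^\top\min\{\beta_k,d\,u_k\}=\beta_k^\top u_k^\star$, and (13) holds with equality. Its cost is therefore $\rho_n+\Delta_n+O(2^{-K})$.

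Finally, the set of paths from $x(n)$ is compact in the product topology and the cost is continuous. Hence, the infimum is attained. ∎

### 4.3 From Discounted Costs to Constraints

It remains to remove the cost. To that end, we track the remaining discounted budget in an additional state, a device also used in safe Reinforcement Learning [24].

**Theorem 3.** *There exist a system (1) satisfying Assumption 1 and rational vectors $s^0,s^1,s^2$ such that the states $s(n)=s^0+2^{-n}s^1+4^{-n}s^2$ lie in $\mathcal X$ and*
$$
s(n)\notin\mathcal C\iff n\in E_+,\qquad\quad s(n)\in\mathcal S_{\rm s}\iff n\in E_-. \tag{15}
$$
*In particular, there is one fixed such system for which, given a rational state $s$, the problem $s\in\mathcal S_{\rm s}$ is many-one equivalent to the halting problem, and the problem $s\in\mathcal C$ is many-one equivalent to its complement.*

*Proof.* Let $\Gamma\ge27d$ be an integer which bounds $|\varphi|$ on all transitions. Let $\mathcal X$ consist of the tuples
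$$
s=(x,b,u,\mu,x_+,b_+)
$$
such that $(x,u,\mu,x_+)$ is a transition and
$$
|b|\le4\Gamma,\qquad|b_+|\le4\Gamma,\qquad b_+\le2(b-\varphi). \tag{16}
$$
Since $\varphi$ is convex and piecewise linear, $\mathcal X$ is a rational polytope.

The dynamics copy $(x_+,b_+)$ into the first two blocks of the next state. The action supplies the remaining blocks. This system is linear and controllable in two steps. Let $\mathcal U$ be a box whose interior contains all values taken on $\mathcal X$ by those remaining blocks.

The stationary transition with $b=b_+=3\Gamma$ is a steady state $s^\circ$ in the interior of $\mathcal X$. Translating it and its action to the origin yields Assumption 1. For readability, we keep the original coordinates and use $s^\circ$ as the target.

Put $s(n)=(0,4\Gamma,0,0,x(n),\rho_n)$. This point lies in $\mathcal X$ and has the stated form. The admissible trajectories from it correspond exactly to paths from $x(n)$, together with budgets which satisfy (16) and $b_0=\rho_n$. By Lemma 5, the slacks $\delta_k=2(b_k-\varphi_k)-b_{k+1}\ge0$ obey
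$$
\sum_k2^{-k-1}\delta_k=\rho_n-\sum_k2^{-k}\varphi_k\le-\Delta_n. \tag{17}
$$
We will also use the cost-to-go $J_k=\sum_{l\ge k}2^{k-l}\varphi_l$. It satisfies $|J_k|\le2\Gamma$ and $J_{k+1}=2(J_k-\varphi_k)$.

*Case $\Delta_n>0$.* Inequality (17) cannot hold, so $s(n)\notin\mathcal C$.

*Case $\Delta_n=0$.* An optimal path with $b_k=J_k$ is admissible, so $s(n)\in\mathcal C$. By (17), every admissible trajectory has $\delta_k=0$ for all $k$. At $s^\circ$ this slack is at least $\Gamma$. Hence, no admissible trajectory converges to $s^\circ$.

*Case $\Delta_n<0$.* By Lemma 5, some eventually stationary path has $J_0<b_0$. Set
$$
b_{k+1}=\min\{3\Gamma,\ 2(b_k-\varphi_k)\}.
$$
The positive difference $b_k-J_k$ doubles at each step until $b_k$ reaches $3\Gamma$, where it stays. The trajectory is admissible and reaches $s^\circ$ in finite time.

Together with Lemma 4, these cases prove (15).

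For the last claim, let $\mathcal H$ be the halting set, and take $E_+=\{2e\mid e\in\mathcal H\}$ and $E_-=\{2e+1\mid e\in\mathcal H\}$. Then (15) gives both reductions from $\mathcal H$. Conversely, by Lemma 1, each of $s\in\mathcal S_{\rm s}$ and $s\notin\mathcal C$ is certified by a finite linear program. Both properties are therefore recursively enumerable. ∎

By Lemma 1, Theorem 3 shows that Q2 is undecidable for every $\gamma\in(0,1]$, and that Q3 is undecidable. It also shows that termination of a real linear constraint loop from a *given* initial state is undecidable, in contrast with Theorem 2.

These statements concern exact answers. For $0<\alpha<\alpha'$, Lemma 1 shows that $\alpha s\in\mathcal S_{\rm s}$ or $\alpha's\notin\mathcal C$, and increasing the horizon eventually certifies one of the two. Thus, the sets can be approximated to any tolerance. The difficulty arises from states on or extremely close to their boundary.

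### 4.4 Consequences for MPC

**Nominal MPC.** Let $\mathcal D_N$ be the set of states at which an MPC scheme with the exact model, the true constraints and horizon $N$ is feasible for *some* parameter satisfying the stability conditions. Then $\mathcal D_N\subseteq\mathcal S_{\rm s}$.

Consider, for instance, the conditions of [1, Section 4] with polynomial costs, constraints, terminal law and comparison functions. In that case $\mathcal D_N$ is described by a first-order formula over $\mathbb R$. The next result shows that tuning the parameters cannot keep the horizon within a computable bound.

**Proposition 1.** *Consider the fixed system of Theorem 3. Suppose that from $N$ one can compute a first-order formula with rational coefficients which defines a set $\mathcal D_N\subseteq\mathcal S_{\rm s}$. Then, for every computable $f:\mathbb N\to\mathbb N$, there are infinitely many $n$ such that $s(n)\in\mathcal S_{\rm s}$ but $s(n)\notin\mathcal D_N$ for all $N\le f(n)$.*

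*Proof.* Otherwise, with finitely many exceptions, $n\in E_-$ would be equivalent to $s(n)\in\bigcup_{N\le f(n)}\mathcal D_N$. By Tarski's theorem, $E_-$ would be decidable. ∎

Note that $s(n)$ has only $O(n)$ bits.

**Robust MPC.** Robust schemes need a nonempty *robust control invariant* set. This is a set in which every state has an admissible action keeping the successor in the set for all disturbances. Theorem 2 does not extend to this setting.

**Proposition 2.** *For linear systems of a fixed, sufficiently large dimension, with a polytopic state-action constraint and one additive disturbance $w\in[0,1]$, it is undecidable whether a nonempty robust control invariant set exists. If the $w_k$ are independent fair bits and $\gamma<1$, then Q1 is undecidable.*

*Proof.* Take the fixed system of Theorem 3, and let
$$
\mathcal Z_0=\{(s,s')\in\mathcal X^2\mid s'\in As+B\,\mathcal U\},\qquad \mathcal Z_1=\mathcal X\times\{s(n)\}.
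$$
The new system has state $(s,\tau)$, action $s'$, and dynamics $s_+=s'$, $\tau_+=w$. We constrain $(s,s',\tau)$ to the convex hull of $\mathcal Z_0\times\{0\}$ and $\mathcal Z_1\times\{1\}$.

Suppose that the constraints can be met along the disturbance sequence $1,0,0,\dots$. This sequence forces the state to $s(n)$ and then forces a trajectory of (1). Hence $s(n)\in\mathcal C$.

Conversely, suppose that $s(n)\in\mathcal C$. At $(s,\tau)\in\mathcal C\times[0,1]$, choose an admissible successor $\bar s\in\mathcal C$ of $s$, and apply $s'=(1-\tau)\bar s+\tau s(n)$. This action satisfies the constraint, and $s'\in\mathcal C$ by convexity. Thus, $\mathcal C\times[0,1]$ is robust control invariant.

For fair bits, every finite binary sequence has positive probability. The expected cost is therefore finite exactly when the constraints hold along all binary sequences, and the same equivalence applies. In both cases, Theorem 3 concludes the proof. ∎

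## 5 Examples

We illustrate the two mechanisms on small systems, starting from the dynamics $s_+=2s+a$ used in [1].

### 5.1 Unbounded Constraints

Impose $s\ge1$ and $a\ge-s/2$. Every admissible trajectory satisfies $s_{k+1}\ge\frac32s_k$, so there is no steady state. The trajectory $s_k=(3/2)^k$, $a_k=-s_k/2$ has the form (8), and $\mathcal S^\gamma\neq\emptyset$ exactly for $\gamma<4/9$. Thus, the rates in (8) need not be eigenvalues of $A$.

Several rates can be necessary, as for $s_+=\operatorname{diag}(3,2)s$ with $s^{(1)}\ge s^{(2)}\ge1$. Polynomial factors can be necessary as well, as for $s_+=s+a$ with $1\le a\le2$.

### 5.2 Bounded Constraints

Return to $s_+=2s+a$, and impose $|s|\le2$ and $|a|\le1$. A bounded trajectory satisfies $s_0=-\sum_k2^{-k-1}a_k$. This gives $\mathcal C=[-1,1]$ and $\mathcal S_{\rm s}=(-1,1)$.

A state is therefore stabilizable, merely feasible, or infeasible according to how $|s_0|$ compares with the optimal value of a discounted problem, here equal to one. Theorem 3 rests on the same trichotomy. There, the optimal value is $\rho_n+\Delta_n$, and comparing it with $\rho_n$ is undecidable.

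## 6 Conclusions

In this paper, we have determined which feasibility premises of stability-constrained MDPs can be verified for linear systems with polyhedral constraints. Whether the value function is finite somewhere is decidable in the deterministic case, and undecidable under bounded additive noise. Whether a given state is feasible, or can be stabilized, is undecidable for one fixed system satisfying the usual MPC assumptions.

We have not tried to minimize the dimension of that system. Our construction uses state constraints, so it does not settle the reachability problem of [11] with polytopic input constraints alone. Theorem 2 concerns real trajectories, and we have not addressed its rational and integer analogues.
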